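# When Does Network Size Matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan and Darwiche proved that the log-odds of a belief network query move no further than the log-odds of a changed parameter. When many parameters change, their bound grows with the size of the network. We prove bounds in which the size does not appear. Let all tables of a finite network change without creating or removing zeros, and let $W$ be the largest total log-odds change over one observed or query variable and its hidden ancestors. Then $-\ln Pr(\mathbf e)$ changes by a factor of at most $e^W$, which is optimal on every graph. The log-odds of $y$ given $\mathbf e$ change by at most $(e^W-1)\ln\big(1/(Pr(y,\mathbf e)Pr(\overline y,\mathbf e))\big)$. For evidence drawn from the original network, the root mean square change of the query is at most $\sinh(W/2)\sqrt H$, where $H$ is the joint entropy of the observed and query variables. For changes to the parameters of a noisy-OR network, $W$ may be measured along a single path, at the price of a term that counts positive findings.

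## 1 Introduction

The numbers in a belief network come from experts or from data, and usually all of them are somewhat wrong. The basic guarantee against such errors is due to Chan and Darwiche [3, Theorem 3.3]. If one parameter $\theta_{x|\mathbf u}$ of a binary variable changes, then

$$|\ln O'(y\mid\mathbf e)-\ln O(y\mid\mathbf e)|\le|\ln O'(x\mid\mathbf u)-\ln O(x\mid\mathbf u)|, \tag{1}$$

where $O$ and $O'$ denote odds before and after the change.

The same authors later bounded the left side by the distance

$$D(Pr,Pr')=\max_\omega\ln\frac{Pr'(\omega)}{Pr(\omega)}-\min_\omega\ln\frac{Pr'(\omega)}{Pr(\omega)}, \tag{2}$$

which also covers simultaneous changes [4, 5]. If $n$ priors each move by $d$ in log-odds, this distance is $nd$. Concentration arguments, such as those developed for bounded-range mechanisms in differential privacy [6], replace $n$ by order $\sqrt n$ when the events involved are not too improbable. Other work refines (1) for a single parameter using the evidence [11], or propagates total variation bounds using the diameters of the tables [8].

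A growth rate of $n$ or $\sqrt n$ suggests that large networks need very precise numbers. This can be far from true.

**Example 1.1** *Let $Y,X_1,\dots,X_N$ be fair binary roots, with $N=10^4$. Alarm $E_j$ has parents $Y$ and $X_j$. It rings with probability $2/N$ if they agree, and never otherwise. The evidence $\mathbf e$ is that no alarm rings, so $Pr(y\mid\mathbf e)=.5$. Raise the log-odds of every $X_j$ by $d=.05$. The distance (2) is $500$, the quantity $d\sqrt N$ is $5$, and the Kullback–Leibler (KL) divergence between the two networks exceeds $3$. Yet the query only moves to about $.4875$.*

The reason is that each observation sees only one of the changes. We show that this is enough in general, however the ancestries of the observations overlap. In Example 1.1 our bound confines the query to $[.457,.543]$, and the log-odds bound stays bounded as $N\to\infty$. There are three main results:

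- Theorem 3.1 bounds the first two derivatives of the surprise $-\ln Pr(\mathbf e)$ in terms of the surprise itself and a local weight $W$. The second derivative is bounded from above only.
- Theorem 3.2 extends (1) to simultaneous changes of all nonzero parameters, in terms of $W$ and the probabilities of $y,\mathbf e$ and $\overline y,\mathbf e$.
- Theorem 3.3 gives a square-root law for evidence drawn from the network, with the entropy of the observed and query variables in place of the network size.

The closest precedent for our method lies outside belief networks. Traxler [13] bounded the average sensitivity of a width-$w$ CNF of density $\mu$, under the uniform distribution, by $2w\mu\log_2(1/\mu)$. Amano [1] and Scheder and Tan [12] obtained sharper results of this kind from the random-order coding argument of Paturi, Pudlák and Zane [9]. Our first-derivative bound adapts that argument to arbitrary product distributions and unequal weights. The main new ingredient is the second-derivative bound. Its proof uses an exchange symmetry familiar from discrete Bochner identities [2], and is in the spirit of Ginibre's lower bound on the variance of particle numbers [7].

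Section 2 defines the local weight. Section 3 states the bounds and examines their tightness. Section 4 asks when size matters and treats noisy-OR networks, and Section 5 concludes. Proofs are in Appendix A.

## 2 The local weight of a parameter change

All variables take finitely many values. A *row* is the distribution of a variable $X$ for one instantiation $\mathbf u$ of its parents. A *change* replaces each row by one with the same support, turning $Pr$ into $Pr'$. We measure the change in a row by the distance (2), taken over its support. For a binary row this is the right side of (1). Let $d_X$ be the largest change in a row of $X$.

Fix observed variables $\mathbf E$ and a query variable $Y\notin\mathbf E$, and write $\overline y$ for the event $Y\ne y$. We consider two settings. Each defines a *local weight* $W$, and an integer $k(z)$ for each of the events $z=\mathbf e$, $z=y\mathbf e$ and $z=\overline y\mathbf e$.

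**Arbitrary tables.** The *cone* of a variable $V$ consists of $V$ and all variables that have a directed path to $V$ on which no variable, except possibly $V$, is observed. We set

$$W=\max_{V\in\mathbf E\cup\{Y\}}\ \sum_{X\in\mathrm{cone}(V)}d_X,\qquad k(z)=0.$$

**Noisy-OR networks.** Here all variables are binary. Each variable has a leak and each edge has a link, and these fire independently. A variable is true if its leak fires or the link from a true parent fires. The leak probability of a root is its prior. A change moves the log-odds of those leak and link probabilities that lie strictly between $0$ and $1$.

The weight of a directed path, possibly a single variable, is the sum of the absolute changes of its links and of the leak of its first variable. We let $W$ be the largest weight of a path, and $k(z)$ the number of variables that $z$ sets to true.

To treat both settings together, we use the standard representation of a network as a function of independent *coins* $\xi=(\xi_i)$. For arbitrary tables there is one coin per row, distributed as that row, and each variable copies the coin selected by its parents. For noisy-OR networks the coins are the leaks and links. Coin $i$ has law $p_i$ before the change and $p_i'$ after it. It takes values in their common support, and its weight is $d_i=D(p_i,p_i')$.

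A *certificate* for an event $B$ at a point $\xi\in B$ is a set $R$ of coins such that every point agreeing with $\xi$ on $R$ lies in $B$. We call $B$ *$W$-certifiable* if each of its points has a certificate with $\sum_{i\in R}d_i\le W$. An event $A$ is *$(W,k)$-local* if

$$A=C\cap B_1\cap\dots\cap B_k,$$

where $B_1,\dots,B_k$ and the complement of $C$ are $W$-certifiable.

**Lemma 2.1** *In both settings, each of the events $z=\mathbf e,\ y\mathbf e,\ \overline y\mathbf e$ is $(W,k(z))$-local. For arbitrary tables and $z=\mathbf e$, the cone of $Y$ may be omitted from the definition of $W$.*

The idea is that a long list of observations is refuted by exhibiting just one that fails.

## 3 The sensitivity of queries to simultaneous changes

We join the two networks by a straight line in log-odds. For real $s$, let $Pr_s$ be the distribution under which coin $i$ has law proportional to $p_i^{1-s}(p_i')^{s}$. Thus $Pr_0=Pr$ and $Pr_1=Pr'$. Dots denote derivatives in $s$.

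**Theorem 3.1** *Let $A$ be a nonempty $(W,k)$-local event, and let $L(s)=-\ln Pr_s(A)$. For every real $s$,*

$$|\dot L|\le W(L+k)\qquad\text{and}\qquad\ddot L\le W^2(L+2k).$$

Parameters may be arbitrarily extreme here, and a variable may have any number of observed descendants. Integrating the first inequality gives the following extension of (1).

**Theorem 3.2** *In either setting, let $Pr'$ result from a change of local weight $W$. Let $Pr''$ be any distribution with the same support as $Pr'$ and with $D(Pr',Pr'')\le\delta$. Suppose that $Pr(y,\mathbf e)$ and $Pr(\overline y,\mathbf e)$ are positive, and put*

$$a=k(y\mathbf e)-\ln Pr(y,\mathbf e),\qquad b=k(\overline y\mathbf e)-\ln Pr(\overline y,\mathbf e).$$

*Then*

$$-(e^W-1)a-(1-e^{-W})b-\delta\ \le\ \ln\frac{O''(y\mid\mathbf e)}{O(y\mid\mathbf e)}\ \le\ (1-e^{-W})a+(e^W-1)b+\delta. \tag{3}$$

*For arbitrary tables we also have, with the cone of $Y$ omitted from $W$,*

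$$Pr(\mathbf e)^{\exp(W)}\le Pr'(\mathbf e)\le Pr(\mathbf e)^{\exp(-W)}. \tag{4}$$

The term $\delta$ lets us split a change into two parts. A few large changes can be charged to $\delta$, each at the cost of its own size, and all the others to $W$. Taking $W=0$ recovers (1) and the distance bound of [5], so the best split is never worse than these bounds.

The gain can be unbounded. In Example 1.1, take $\delta=0$ and $W=.05$. Since $a=b<1.694$, the log-odds move by less than $.17$, where (2) allows $500$. The numbers $a$ and $b$ are by-products of answering the original query.

**Example 3.1** *The exponents in (4) are optimal for every graph, every nonempty $\mathbf E$ and all prescribed bounds $d_X$ on the changes. Let $V\in\mathbf E$ have the heaviest cone. Make all variables binary, and those outside this cone constantly true. Let each variable in the cone be true with probability $\epsilon$ if all its parents are true, and false otherwise. Observe $V$ false and the rest of $\mathbf E$ true, so that $Pr(\mathbf e)=1-\epsilon^{|\mathrm{cone}(V)|}$.*

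*Now raise the log-odds of each parameter $\epsilon$ by the corresponding $d_X$, or lower them all. As $\epsilon\to0$, the ratio $\ln Pr'(\mathbf e)/\ln Pr(\mathbf e)$ tends to $e^{W}$ or $e^{-W}$, respectively. Moreover $|\dot L|/L\to W$ and $\ddot L/L\to W^2$, so both constants in Theorem 3.1 are optimal for $k=0$.*

**Example 3.2** *For arbitrary tables, (3) is tight up to a term independent of $a$ and $b$. Fix $a,b>\ln2$ and nonnegative $d_1,\dots,d_h$ with sum $W$. Take a fair root $Y$ and two groups of $N$ alarms. Each alarm has as parents $Y$ and $h$ roots of its own. An alarm rings exactly when all its own roots are true and $Y$ is true (first group) or false (second group). Let $\mathbf e$ say that no alarm rings. Give the roots of each group a common prior, chosen so that $Pr(y,\mathbf e)=e^{-a}$ and $Pr(\overline y,\mathbf e)=e^{-b}$.*

*Move the log-odds of the $j$-th root of each alarm by $d_j$, down in the first group and up in the second. Then raise the log-odds of $Y$ by $\delta$. As $N\to\infty$, the change in the log-odds of the query tends to*

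$$(1-e^{-W})(a-\ln2)+(e^W-1)(b-\ln2)+\delta.$$

*This is the upper bound in (3) less $2\ln2\,\sinh W$. The lower bound is symmetric.*

So the worst evidence can amplify errors in proportion to its surprise. The second inequality of Theorem 3.1 shows that typical evidence amplifies small errors only by the square root of this amount. Let

$$H^*=H(Y,\mathbf E)+2\sum_{y,\mathbf e}Pr(y,\mathbf e)\,k(y\mathbf e),$$

where $H$ is entropy under $Pr$, in nats. For arbitrary tables, $H^*$ is just the entropy.

**Theorem 3.3** *In either setting, let $Pr'$ result from a change of local weight $W$.*

*(a) The marginals on $Y,\mathbf E$ satisfy*

$$\mathrm{KL}\big(Pr(Y,\mathbf E)\,\|\,Pr'(Y,\mathbf E)\big)\le(\cosh W-1)\,H^*,$$

*and for every value $y$,*

$$\Big(\sum_{\mathbf e}Pr(\mathbf e)\big(Pr'(y\mid\mathbf e)-Pr(y\mid\mathbf e)\big)^2\Big)^{1/2}\le\sinh(W/2)\sqrt{H^*}. \tag{5}$$

*(b) Fix $y$, $\Lambda>0$, $0<\rho\le1/2$ and $0<\epsilon<1$. Consider those $\mathbf e$ for which $\rho\le Pr(y\mid\mathbf e)\le1-\rho$, and $2k(z)-\ln Pr(z)\le\Lambda$ for both $z=y\mathbf e$ and $z=\overline y\mathbf e$. Except for a set of $Pr$-probability at most $\epsilon$, they all satisfy*

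$$|\ln O'(y\mid\mathbf e)-\ln O(y\mid\mathbf e)|\le2\sinh W\sqrt{2\Lambda\ln\frac{2}{\rho\epsilon}}+\Lambda\sinh^2W.$$

The usual route to (a) bounds the divergence of the marginals by that of the whole networks. In Example 1.1, for small $d$, the latter has order $d^2N$. Our bound has order at most $d^2\ln N$, since $H^*\le\ln2+1+\ln N$.

**Example 3.3** *Let $Y$ be a fair root with $m$ observed binary children, each fair whatever the value of $Y$. Raise their log-odds by $W$ given $y$, and lower them by $W$ given $\overline y$. Under $Pr$, the new log-odds of the query are $W$ times a sum of $m$ fair signs. As $W\to0$, the left side of (5) is asymptotic to $W\sqrt m/4$, and the right side to $W\sqrt{(m+1)\ln2}/2$. Letting $m$ grow shows that (5) cannot be improved by a constant factor greater than $2\sqrt{\ln2}<1.67$.*

## 4 Sizes that (don't) matter

We now have three rates at which small errors may accumulate: the linear rate from (1), the square-root rate from concentration, and the local rate from Theorem 3.1. The last is not always the smallest. Together, however, they determine the worst case up to a constant.

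Consider a network of binary variables and a query with $Pr(y,\mathbf e),Pr(\overline y,\mathbf e)\ge e^{-\Lambda}$. Mark at most $n$ nondeterministic rows, with log-odds $t_i$. Suppose that the cone of each variable in $\mathbf E\cup\{Y\}$ contains at most $w$ variables with a marked row. Let $\kappa(n,w,\Lambda)$ be the supremum, over all such choices, of

$$\sum_i\left|\frac{\partial\ln O(y\mid\mathbf e)}{\partial t_i}\right|.$$

The number of unmarked rows is unrestricted.

**Theorem 4.1** *There is an absolute constant $c>0$ such that, for all integers $n\ge4$ and $w\ge1$ and all real $\Lambda\ge3$,*

$$c\,\min\{n,\ \sqrt{n\Lambda},\ w\Lambda\}\ \le\ \kappa(n,w,\Lambda)\ \le\ \min\{n,\ \sqrt{2n\Lambda},\ 2w\Lambda\}.$$

Thus errors add up linearly until $n$ reaches about $\Lambda$, and like a square root until $n$ reaches about $w^2\Lambda$. Beyond that point, further uncertain parameters cost only a constant factor.

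For noisy-OR networks the cones need not be small, since only paths count. Suppose that every path has at most $h$ variables, and that every prior, leak and link moves by at most $d$ in log-odds. Then $W\le hd$. Let $\mathbf E\cup\{Y\}$ have $m$ variables, of which $\lambda>0$ are true on average. Subadditivity and concavity of entropy give $H(Y,\mathbf E)\le\lambda\ln(em/\lambda)$. By (5), the root mean square change of the query is at most

$$\sinh(hd/2)\sqrt{\lambda\,(3+\ln(m/\lambda))}.$$

For a two-layer diagnostic network with $m=4000$, $\lambda=5$ and $d=.01$, this is below $.07$. That holds for any number of diseases and links, and whatever the directions of the errors.

This agrees qualitatively with the robustness that Pradhan et al. [10] found experimentally in diagnostic networks. It does not explain their findings quantitatively, because their random perturbations were much larger than those for which our bounds are informative.

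## 5 Conclusion

We extended the Chan–Darwiche bound to simultaneous changes that preserve zeros. The effect of such a change is controlled by its local weight together with the surprise of the query and evidence, or their entropy when the evidence is typical. For arbitrary tables the bound on the probability of evidence is optimal on every graph, and the worst-case query bound is tight up to $2\ln2\,\sinh W$ when $a,b>\ln2$.

For arbitrary tables, the bounds offer little when one cone carries most of the change, as in a long hidden chain. We also leave open whether, for small changes, the factor $\cosh W-1$ in Theorem 3.3 can be replaced by a constant times the largest sum of $d_X^2$ over a cone.

## A Proofs

**Lemma 2.1**

*Arbitrary tables.* Let $A$ be the event that $\mathbf E=\mathbf e$ and $Y\in T$, for a set $T$ of values. We show that its complement is $W$-certifiable.

Take $\xi\notin A$. Let $V$ be the first observed variable, in a topological order, that disagrees with $\mathbf e$ under $\xi$. If there is none, let $V=Y$. This case does not arise for the event $\mathbf e$ itself. Let $R$ consist of the coins that the variables of $\mathrm{cone}(V)$ copy under $\xi$. There is one per variable, so $R$ has weight at most $W$.

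Suppose that $\zeta\in A$ agrees with $\xi$ on $R$. Every parent of a variable in the cone is either in the cone or observed. An observed parent agrees with $\mathbf e$ under $\xi$, by the choice of $V$, and under $\zeta$, since $\zeta\in A$. By induction in topological order, each variable in the cone selects the same coin and takes the same value under $\xi$ and $\zeta$. For $V$ this contradicts $\zeta\in A$. So $R$ is a certificate.

*Noisy-OR networks.* A variable is true exactly when some path leads to it whose initial leak and links all fire. Hence each event "$V$ is true" is $W$-certifiable, and so is any union of such events. Let $C$ say that all variables which $z$ sets to false are false. Take one $B_l$ for each variable that $z$ sets to true. ∎

**Theorem 3.1**

Write $A=C\cap B_1\cap\dots\cap B_k$ and fix $s$. Let $Q=Pr_s$, with coin laws $q_i$, and let $\nu=Q(\cdot\mid A)$. Put $\phi_i=\ln(p_i'/p_i)$ and $S=\sum_i\phi_i(\xi_i)$. The values of $\phi_i$ lie in an interval of length $d_i$. Since $L(s)=\ln\mathbb E_{Pr}[e^{sS}]-\ln\mathbb E_{Pr}[e^{sS}1_A]$, we have

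$$\dot L=\mathbb E_QS-\mathbb E_\nu S,\qquad\ddot L=\mathrm{Var}_QS-\mathrm{Var}_\nu S. \tag{6}$$

Draw $\xi\sim\nu$ and $\eta\sim Q$ independently. From now on $\mathbb P$ and $\mathbb E$ refer to this pair. Let $\xi^i$ be $\xi$ with coordinate $i$ replaced by $\eta_i$. For $i\ne j$, let $\xi^{ij}$ have both coordinates replaced. Put $\Delta_i=\phi_i(\xi_i)-\phi_i(\eta_i)$, so that $|\Delta_i|\le d_i$.

The pair $(\xi,\eta)$ has law $Q\times Q$ conditioned on $\xi\in A$. *Exchanging* $\xi_j$ with $\eta_j$ preserves $Q\times Q$. It swaps $\xi$ with $\xi^j$, and $\xi^i$ with $\xi^{ij}$.

*Step 1: the coding bound.* We claim that

$$\sum_id_i\,\mathbb P(\xi^i\notin C)\le WL. \tag{7}$$

For each $\zeta\notin C$, fix a certificate $R(\zeta)$ of weight at most $W$ for the complement of $C$. If $\xi^i\notin C$, then $i\in R(\xi^i)$, because $\xi\in C$. This already proves (7) when $W=0$, so assume $W>0$.

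Fix an ordering of the coins. Given $\xi\in A$, let $F_i$ be the set of values $x$ with the following property: replacing $\xi_i$ by $x$ gives a point $\zeta\notin C$, and $i$ is the last element of $R(\zeta)$. No point of $A$ agrees with $\xi$ before $i$ and has its $i$-th coordinate in $F_i$. So the law of coin $i$ under $\nu$, given that the earlier coins agree with $\xi$, puts no mass on $F_i$. Its divergence from $q_i$ is therefore at least $-\ln(1-q_i(F_i))\ge q_i(F_i)$. This holds for each $\xi\in A$, and the chain rule gives

$$L=\mathrm{KL}(\nu\|Q)\ge\sum_i\mathbb P\big(\xi^i\notin C,\ i\text{ is last in }R(\xi^i)\big).$$

Now choose the ordering at random. Put the coins of weight zero first. Give the others independent exponential variables of rates $d_i$, and list them in decreasing order of these variables. A coin $i\in R$ of positive weight is then last in $R$ with probability $d_i/\sum_{j\in R}d_j$. For our certificates this is at least $d_i/W$. Averaging over the ordering proves (7).

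*Step 2: the first derivative.* Define

$$T_i(\xi)=\mathbb E\big[\Delta_i\,1_A(\xi^i)\mid\xi\big].$$

Condition on $\xi_{-i}$, the coordinates of $\xi$ other than $i$. Then $\xi_i$ has law $q_i$ conditioned on the values that keep the point in $A$. Let $1-\beta_i$ be the $q_i$-mass of these values, and let $m_i$ and $v_i$ be the conditional mean and variance of $\phi_i(\xi_i)$. We have

$$T_i=(1-\beta_i)(\phi_i(\xi_i)-m_i),\qquad\mathbb E\beta_i=\mathbb P(\xi^i\notin A). \tag{8}$$

In particular $\mathbb E[T_i\mid\xi_{-i}]=0$. By (6),

$$|\dot L|=\Big|\sum_i\mathbb E\Delta_i\Big|=\Big|\sum_i\mathbb E\big[\Delta_i\,1\{\xi^i\notin A\}\big]\Big|\le\sum_id_i\,\mathbb P(\xi^i\notin A).$$

If $\xi^i\notin B_l$, then $i$ belongs to every certificate for $B_l$ at $\xi$. So each $B_l$ contributes at most $W$ to the last sum, while $C$ contributes at most $WL$ by (7). This proves the first inequality.

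*Step 3: the loss of variance.* We claim that

$$\ddot L\le\sum_id_i^2\,\mathbb P(\xi^i\notin A)+\sum_{i\ne j}d_id_j\,\mathbb P(\xi^i,\xi^j\in A,\ \xi^{ij}\notin A), \tag{9}$$

where the second sum is over ordered pairs. Let $T=\sum_iT_i$, which has mean zero. From $\mathrm{Var}_\nu(S-T)\ge0$ we get

$$\mathrm{Var}_\nu S\ge\sum_i\big(2\,\mathbb E[ST_i]-\mathbb E[T_i^2]\big)-\sum_{i\ne j}\mathbb E[T_iT_j]. \tag{10}$$

By (8), $\mathbb E[ST_i\mid\xi_{-i}]=(1-\beta_i)v_i$ and $\mathbb E[T_i^2\mid\xi_{-i}]=(1-\beta_i)^2v_i$. So the $i$-th term of the first sum is at least $\mathbb E[(1-\beta_i)v_i]$. For each $\xi_{-i}$ we also have

$$\mathrm{Var}_{q_i}\phi_i\le\sum_xq_i(x)(\phi_i(x)-m_i)^2\le(1-\beta_i)v_i+\beta_id_i^2.$$

Hence the first sum in (10) is at least $\mathrm{Var}_QS-\sum_id_i^2\,\mathbb P(\xi^i\notin A)$.

For $i\ne j$, the independence of $\eta_i$ and $\eta_j$ gives

$$\mathbb E[T_iT_j]=\mathbb E\big[\Delta_i\Delta_j\,1_A(\xi^i)1_A(\xi^j)\big].$$

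Exchanging $\xi_j$ with $\eta_j$ preserves the event that $\xi,\xi^i,\xi^j,\xi^{ij}$ all lie in $A$, and it reverses the sign of $\Delta_i\Delta_j$. That event therefore contributes zero. What remains is at most $d_id_j\,\mathbb P(\xi^i,\xi^j\in A,\ \xi^{ij}\notin A)$. With (6) and (10), this proves (9).

A point outside $A$ lies outside $C$ or outside some $B_l$. We bound the resulting contributions to (9) separately.

*Step 4: the contribution of $C$.* Exchanging $\xi_j$ with $\eta_j$ gives

$$\mathbb P(\xi^i,\xi^j\in A,\ \xi^{ij}\notin C)=\mathbb P(\xi^{ij},\xi^j\in A,\ \xi^i\notin C).$$

So $C$ contributes at most

$$\sum_id_i\,\mathbb E\Big[1\{\xi^i\notin C\}\Big(d_i+\sum_{j\ne i}d_j\,1_A(\xi^{ij})\Big)\Big].$$

When $\xi^i\notin C$, the certificate $R(\xi^i)$ contains $i$ and every $j$ with $\xi^{ij}\in A$. The inner parenthesis is then at most $W$. By (7), the contribution is at most $W^2L$.

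*Step 5: the contribution of $B=B_l$.* Fix $\xi\in A$ and $\eta$. Since $A\subseteq B$, it suffices to bound

$$\sum_id_i^2\,1\{\xi^i\notin B\}+\sum_{i\ne j}d_id_j\,1\{\xi^i,\xi^j\in B,\ \xi^{ij}\notin B\}.$$

Let $R$ be a certificate for $B$ at $\xi$ of weight at most $W$. Every $i$ counted in the first sum lies in $R$, so that sum is at most $W\sum_{i\in R:\,\xi^i\notin B}d_i$. Every pair counted in the second sum meets $R$. By symmetry, that sum is at most

$$2\sum_{i\in R:\,\xi^i\in B}d_i\sum_{j\ne i:\,\xi^{ij}\notin B}d_j\ \le\ 2W\sum_{i\in R:\,\xi^i\in B}d_i,$$

because each such $j$ lies in every certificate for $B$ at $\xi^i$. The two sums together are at most $2W^2$.

Adding the contributions gives $\ddot L\le W^2L+2kW^2$. ∎

**Theorem 3.2**

Let $z$ be one of the events in Lemma 2.1, of positive probability, and put $f(s)=k(z)-\ln Pr_s(z)$. Theorem 3.1 gives $|\dot f|\le Wf$. So $e^{-Ws}f(s)$ is nonincreasing and $e^{Ws}f(s)$ is nondecreasing, and hence

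$$e^{-W}f(0)\le f(1)\le e^Wf(0).$$

For $z=\mathbf e$ and arbitrary tables this is (4), which is trivial if $Pr(\mathbf e)=0$. Applying it to $z=\overline y\mathbf e$ and $z=y\mathbf e$ and subtracting gives (3) for $Pr''=Pr'$ and $\delta=0$.

The last step is the argument of [5]. Each ratio $Pr''(z)/Pr'(z)$ is an average of the ratios $Pr''(\omega)/Pr'(\omega)$. The logarithms of two such averages differ by at most $\delta$. ∎

**Theorem 3.3**

If $W=0$, none of the probabilities involved changes, by Theorem 3.1. Assume $W>0$.

We use a comparison principle. If a smooth function satisfies $\ddot g\le W^2g$ on the real line, then for all real $s_0$ and $s$,

$$g(s_0+s)\le g(s_0)\cosh Ws+\dot g(s_0)\frac{\sinh Ws}{W}. \tag{11}$$

Indeed, the left side minus the right side equals

$$\int_0^s\frac{\sinh W(s-r)}{W}\,(\ddot g-W^2g)(s_0+r)\,dr,$$

which is nonpositive for either sign of $s$. By Theorem 3.1, this applies to $M_z(s)=2k(z)-\ln Pr_s(z)$.

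*(a)* Let $z$ range over the instantiations of $Y,\mathbf E$ of positive probability. Differentiating $\sum_zPr_s(z)=1$ gives $\sum_zPr(z)\dot M_z(0)=0$. By (11), the divergence is

$$\sum_zPr(z)\big(M_z(1)-M_z(0)\big)\le(\cosh W-1)\sum_zPr(z)M_z(0)=(\cosh W-1)H^*.$$

By the chain rule, this also bounds the average over $\mathbf e$ of $\mathrm{KL}(Pr(Y\mid\mathbf e)\,\|\,Pr'(Y\mid\mathbf e))$. Pinsker's inequality and the identity $\cosh W-1=2\sinh^2(W/2)$ give (5).

*(b)* Let $\mathcal Z$ be the family of events $z$ of the form $y\mathbf e$ or $\overline y\mathbf e$ with $M_z(0)\le\Lambda$. These events are disjoint. For $z\in\mathcal Z$ put

$$G_z=\frac{M_z(1)-M_z(0)\cosh W}{\sinh W},\qquad g(s)=M_z(s)-M_z(0)\cosh Ws-G_z\sinh Ws.$$

Then $\ddot g\le W^2g$ and $g(0)=g(1)=0$. Applying (11) between $0$ and $1$ in both directions gives $\dot g(0)\ge0\ge\dot g(1)$. Applying it again gives $g(s)\le0$ for $s\le0$ and for $s\ge1$.

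For such $s$, put $u=\sinh Ws$. Since $\cosh Ws-1\le u^2/2$ and $0\le M_z(0)\le\Lambda$, we get $M_z(s)-M_z(0)\le\Lambda u^2/2+uG_z$. Therefore

$$\sum_{z\in\mathcal Z}Pr(z)\,e^{-uG_z-\Lambda u^2/2}\le\sum_{z\in\mathcal Z}Pr_s(z)\le1$$

whenever $u\le0$ or $u\ge\sinh W$.

Let $\ell=\ln(2/(\rho\epsilon))$. For each such $u$, Markov's inequality gives $-uG_z\le\ell+\Lambda u^2/2$, except on events $z$ of total probability at most $e^{-\ell}$. Use this with $u=-\sqrt{2\ell/\Lambda}$ and with $u=\sqrt{2\ell/\Lambda}+\sinh W$. Outside exceptional events of total probability at most $\rho\epsilon$, we obtain

$$-\sqrt{2\Lambda\ell}-\tfrac12\Lambda\sinh W\le G_z\le\sqrt{2\Lambda\ell}.$$

Now $M_z(1)-M_z(0)=M_z(0)(\cosh W-1)+G_z\sinh W$, and the first term on the right lies in $[0,\tfrac12\Lambda\sinh^2W]$. So every nonexceptional $z$ satisfies

$$|M_z(1)-M_z(0)|\le\sinh W\sqrt{2\Lambda\ell}+\tfrac12\Lambda\sinh^2W.$$

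If neither $y\mathbf e$ nor $\overline y\mathbf e$ is exceptional, the claimed bound follows by subtraction. For the $\mathbf e$ under consideration, each of these two events has probability at least $\rho Pr(\mathbf e)$. Hence the remaining $\mathbf e$ have total probability at most $\epsilon$. ∎

**Theorem 4.1**

*Upper bound.* By (1), each term of the sum is at most $1$, so the sum is at most $n$. For the other two bounds, move each $t_i$ at unit speed in the direction that increases the query. The sum then equals $\dot L_{\overline y\mathbf e}(0)-\dot L_{y\mathbf e}(0)$, where $L_z(s)=-\ln Pr_s(z)$. As $W\le w$, Theorem 3.1 bounds it by $2w\Lambda$.

The remaining bound is standard. Let $\tau_i$ be the total variation distance between $p_i$ and the law of marked coin $i$ given $z$. Superadditivity of divergence from a product distribution and Pinsker's inequality give $L_z(0)\ge2\sum_i\tau_i^2$. By (6), $|\dot L_z(0)|\le\sum_i\tau_i\le\sqrt{n\Lambda/2}$. Adding this for the two events gives $\sqrt{2n\Lambda}$.

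*Lower bound.* Put

$$m=\min\{\lfloor\Lambda/3\rfloor,\lfloor n/4\rfloor\},\qquad r=\min\{w,\lfloor\sqrt{n/(4m)}\rfloor\},\qquad N=4r^2.$$

Then $m,r\ge1$ and $mN\le n$. Take a fair root $Y$ and $m$ blocks of $N$ fair roots, and mark the priors of the roots in the blocks.

For every sequence of $r$ roots from one block, with repetitions allowed, add an alarm whose parents are these roots and $Y$. It is silent with probability $\exp(-(2/N)^r)$ if all its parents are true, and surely silent otherwise. Each cone contains at most $r\le w$ marked variables. Given $y$, a block with $K$ true roots is entirely silent with probability

$$\psi(K)=\exp\big(-(2K/N)^r\big).$$

Let $\gamma=\mathbb E\psi(K)$. Then $1/(2e)\le\gamma\le1$, because $K\le N/2$ with probability at least $1/2$.

Add one more alarm with the single parent $Y$. It is surely silent given $y$, and silent with probability $\gamma^m$ given $\overline y$. Let $\mathbf e$ say that all alarms are silent. Then

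$$Pr(y,\mathbf e)=Pr(\overline y,\mathbf e)=\gamma^m/2\ge e^{-3m}\ge e^{-\Lambda}.$$

Lowering all marked log-odds at unit speed increases $\ln O(y\mid\mathbf e)$ at rate $-m\,\mathrm{Cov}(K,\psi(K))/\gamma$. The variable $J=K-N/2$ is symmetric, with $\mathbb EJ^2=r^2$ and $\mathbb EJ^4\le3r^4$. The Paley–Zygmund inequality applied to $J^2$ gives $\mathbb P(J\ge r/2)\ge3/32$. On this event $\psi(N/2+J)\le e^{-5/4}$ and $\psi(N/2-J)\ge e^{-1}$. Since $\psi$ is decreasing,

$$-\mathrm{Cov}(K,\psi(K))=\mathbb E\Big[J\big(\psi(N/2-J)-\psi(N/2+J)\big)1\{J>0\}\Big]\ge\frac{3r}{64}\big(e^{-1}-e^{-5/4}\big).$$

So $\kappa$ is at least a positive absolute constant times $mr$. Finally, $m\ge\min\{\Lambda,n\}/8$ and $r\ge\min\{w,\tfrac14\sqrt{n/m}\}$, which give $mr\ge\frac1{12}\min\{n,\sqrt{n\Lambda},w\Lambda\}$. ∎
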